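\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\MM}{\operatorname{MM}}

\title{When Sparse Training Takes Less Time than One Dense Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse training methods such as AC/DC periodically evaluate the gradient of all weights, at cost $\Omega(n^2)$ for a network of width $n$. We ask whether this cost is inherent. Suppose that the loss is smooth along $k$-sparse directions with $k=O(n)$, and that activations and backpropagated errors are bounded. Suppose also that the depth, the amount of weight sharing and two scale-free accuracy parameters are constant. We give an always-sparse method that uses $O(k)$ nonzero weights and $O(\log n)$ examples, and whose \emph{entire run} takes time $O(n^{1.6})$. At its output, no $k$ weights, active or not, have a large gradient. No convexity is needed, and under the concentrated Polyak-\L ojasiewicz condition of AC/DC the output is nearly optimal. The method uses fast matrix multiplication, and its constants are very large.

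The speedup is paid for by slack in the sparsity budget. Under the randomized Strong Exponential Time Hypothesis, the exponent must tend to $2$ as this slack vanishes. This holds even for a weight-shared least-squares layer with a one-sparse solution of zero loss and restricted condition number below $1.03$.
\end{abstract}

\section{Introduction}

The purpose of sparse training is to obtain a sparse network without paying for the dense one. Updating the active weights is cheap. The difficulty is to decide which inactive weights should be switched on. AC/DC~\cite{acdc} decides by running dense phases, and RigL~\cite{rigl} by occasionally computing a dense gradient. SET~\cite{set} tries connections at random, so it must try a constant fraction of all connections to meet a constant fraction of a hidden mask. In each case, the total work is at least of the order of the size of the dense network.

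Peste, Iofinova, Vladu and Alistarh~\cite{acdc} gave a convergence analysis for AC/DC. They identified its dense phases as a main limitation, and suggested that such phases might be unavoidable. We study the question in terms of running time:
\begin{quote}
\emph{Can a good mask be found with polynomially less work than it takes to look at every weight once?}
\end{quote}
An algorithm for this task need not treat the gradient as a black box. Backpropagation through a \emph{sparse} network already yields the gradient of all weights in factored form, as a product of errors and activations. The issue is whether this product can be searched without being multiplied out.

\parhead{Contributions.}
Our main result, Theorem~\ref{thm:main}, gives a positive answer for networks with bounded activations and errors whose loss is smooth along $k$-sparse directions. The running time is $n^{\gamma+o(1)}$ with $\gamma<2$, times a polynomial in the depth, the weight sharing, the average fan-in $k/n$ and two accuracy parameters. The exponent decreases as the sparsity budget is relaxed, and eventually falls below $1.6$.

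The output is nearly stationary, and nearly optimal under either the concentrated Polyak-\L ojasiewicz (CPL) condition or restricted strong convexity (Corollary~\ref{cor:opt}). For a logistic layer with weight decay and bounded inputs of bounded covariance, we verify all the assumptions, with no condition on the labels (Corollary~\ref{cor:logistic}). For globally smooth losses, Theorem~\ref{thm:sketch} keeps the time below $n^2$ up to fan-in $s=n^{1/3-\Omega(1)}$, provided the relevant gradient entries have relative size about $s^{-1/2}$.

We then give two limits. Under the Strong Exponential Time Hypothesis (SETH), the exponent must approach $2$ as the slack in the budget disappears (Theorem~\ref{thm:seth}). In that regime essentially the cost of a dense step is necessary, for all algorithms and on almost perfectly conditioned problems. Also, any exponent achieved for our problem is achieved for the light bulb problem (Proposition~\ref{prop:bulb}). Our limiting exponent has the same form as the best published one that we know for that problem.

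\section{Related Work}

Top-KAST~\cite{topkast} and the recent method of Nittala et al.~\cite{budget} replace dense updates by updates on a larger sparse set. The theory of greedy and thresholding methods~\cite{ssz,jtk,as} bounds the sparsity and the number of iterations, and each iteration computes a full gradient. The hardness result of Lin, Mirrokni and Woodruff~\cite{lmw} concerns the sparsity attainable in polynomial time at large condition number. Our hard instances are well conditioned, and one dense gradient solves them. Our outer loop is a stochastic form of forward greedy selection~\cite{ssz}.

Dhillon, Ravikumar and Tewari~\cite{drt} proposed nearest neighbor search for greedy coordinate selection. With hashing methods, the saving in the exponent vanishes as the correlations become weak. The closest work is that of Yang, Shen and Sanghavi~\cite{yss}, who combine hard thresholding with Pagh's sketch of a matrix product~\cite{pagh} for quadratic regression. Theorem~\ref{thm:sketch}(a) is their idea in our setting. The size of such a sketch scales with the squared Frobenius norm of the batch gradient. Smoothness along sparse directions controls this norm only up to a dimension factor. Moreover, when the noise is spread over all weights, the product of the batch size and the sketch size is again at least of the order of the number of weights. Theorem~\ref{thm:main} avoids both obstacles.

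Lemma~\ref{lem:screen} is a version of G.~Valiant's method for finding correlations~\cite{valiant}, with the faster aggregation of Karppa, Kaski and Kohonen~\cite{kkk}; see also~\cite{alman}. The running times of these methods depend on few entries lying above a background level, and a gradient need not have this property. Our observation is that training does not need it. Every false alarm can be turned into a useful weight, so the false alarms are paid for by the decrease of the loss.

Our lower bound uses the distributed PCP method~\cite{arw} with Rubinstein's protocol~\cite{rubinstein}. The new step is to produce a loss that is both realizable and nearly isometric on sparse vectors.

\section{Training without Dense Steps}

\subsection{Background and Assumptions}

The network has $D$ weight matrices, each with at most $n$ rows and columns. We collect them in $\theta\in\mathbb{R}^N$, where $N\le Dn^2$. The objective is
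\[
f(\theta)=\E_z\,\ell(\theta;z)+\tfrac{\mu}{2}\|\theta\|^2,\qquad \ell\ge0,\quad \mu\ge 0 .
\]
We assume that $f$ is continuously differentiable, and that fresh examples $z$ give unbiased gradients.

Each matrix $W$ is applied at $r$ positions of an example. Thus $r=1$ for a fully connected network, and $r$ counts the pixels for a pointwise convolution. Backpropagation returns activations $a_\nu$ and errors $\delta_\nu$ with
\begin{equation}\label{eq:factor}
\nabla_W\ell(\theta;z)=\sum_{\nu=1}^r\delta_\nu a_\nu^\top .
\end{equation}
Drawing an example and computing these vectors for all layers costs $O(r(Dn+\|\theta\|_0))$. Our upper bounds count arithmetic operations.

Fix an integer $k\ge1$, and a $k$-sparse starting point $\theta_0$ with $f(\theta_0)\le\Delta$, where $\Delta>0$. We measure stationarity by
\[
\Gamma_k(\theta)=\max_{|E|\le k}\bigl\|\nabla f(\theta)_{\supp(\theta)\cup E}\bigr\| .
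\]
This is at least $\|T_k(\nabla f(\theta))\|$, where $T_k$ keeps the $k$ entries of largest magnitude. It involves all $N$ weights, including those that the algorithm never touches.

\parhead{Analytical Assumptions.}
Let $K$ be the sparsity budget defined in~\eqref{eq:params}. We assume the following at every $K$-sparse $\theta$ with $f(\theta)\le\Delta$.
\begin{enumerate}
\item \emph{$(k,\beta)$-smoothness:} $f(\theta+v)\le f(\theta)+\langle\nabla f(\theta),v\rangle+\frac\beta2\|v\|^2$ whenever $\|v\|_0\le k$.
\item \emph{Bounded signals:} in~\eqref{eq:factor}, $\|a_\nu\|_\infty\le1$ and $\|\delta_\nu\|_\infty\le R/r$.
\end{enumerate}
The first is weaker than the smoothness assumed in~\cite[Theorem~1]{acdc}, with our $k$ in the role of their $k^*$. The second takes the place of their variance bound.

For an accuracy $0<\epsilon\le R\sqrt k$ and a \emph{slack} $h\ge0$, put
\begin{equation}\label{eq:params}
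\rho=\frac{\epsilon}{4R\sqrt k},\qquad \tau=\rho^{1+h/2},\qquad
J=\Bigl\lceil\frac{64\beta\Delta}{\epsilon^2}\,\rho^{-h}\Bigr\rceil,\qquad K=k(J+1).
\end{equation}
The ratio $\rho$ compares a gradient entry that matters with the range of a single-example entry. The standard analysis of greedy selection with dense gradients gives a budget of order $k(1+\beta\Delta/\epsilon^2)$. Ours is larger by a factor of at most order $\rho^{-h}$.

Let $w\in[9/4,3)$ be any number such that $n\times n$ matrices can be multiplied in time $O(n^w)$. One may take $w=2.372$~\cite{mm}. For $h>0$ define
\[
\chi=1-(1+h/2)^{-1/2},\qquad
\gamma(h)=\min\Bigl\{\frac{2w}{2+\chi},\ \frac{4}{2+0.3\chi}\Bigr\}.
\]
Then $3/2\le\gamma(h)<2$. For $w\le2.372$, we have $\gamma(h)\to 2w/3<1.582$ as $h\to\infty$.

\begin{thm}\label{thm:main}
Fix $h>0$, suppose that Assumptions 1 and 2 hold, and let
\[
P=\max\{D,\ r,\ k/n,\ \beta\Delta/\epsilon^2,\ 1/\rho\}.
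\]
With probability at least $2/3$, Algorithm~1 returns a point $\theta$ with $\Gamma_k(\theta)\le\epsilon$, and all its iterates are $K$-sparse. It uses $O(P^{C}\log n)$ examples and total time $n^{\gamma(h)+o(1)}P^{C}$, where $C$ depends only on $h$.
\end{thm}

For bounded $P$ and a large constant $h$, this gives $O(k)$ weights, $O(\log n)$ examples and time $O(n^{1.6})$.

We say that $f$ is $(k,\alpha)$-CPL if $\|T_k(\nabla f(\theta))\|^2\ge\frac\alpha2(f(\theta)-f^*)$ for all $\theta$, where $f^*=\inf f$. This is the form used in the proofs of~\cite{acdc}.

\begin{cor}\label{cor:opt}
Let $\theta$ be a $K$-sparse point with $\Gamma_k(\theta)\le\epsilon$.
\begin{enumerate}
\item[(a)] If $f$ is $(k,\alpha)$-CPL, then $f(\theta)-f^*\le2\epsilon^2/\alpha$. Suppose in addition that $f$ is $(2k,\beta)$-smooth and has a unique minimizer, which is $k$-sparse. Then $f(T_k(\theta))-f^*\le32\beta\epsilon^2/\alpha^2$.
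\item[(b)] If $f$ is $\alpha$-strongly convex along $(K+k)$-sparse directions, then $f(\theta)\le f(\theta^*)+\epsilon^2/(2\alpha)$ for every $k$-sparse $\theta^*$.
\end{enumerate}
\end{cor}

Under global smoothness, no slack is needed, and the dependence on the fan-in is explicit. Write $\MM(x,y,z)$ for the cost of multiplying an $x\times y$ matrix by a $y\times z$ matrix, and let $\widetilde O$ hide logarithmic factors.

\begin{thm}\label{thm:sketch}
Let $h=0$. Suppose that Assumption~1 holds for all directions $v$, that Assumption~2 holds, and that single-example gradients have total variance at most $\sigma^2$ at the same points. For any batch size $m$ satisfying~\eqref{eq:batch} below, put
\[
B=\min\Bigl\{n,\ \Bigl\lceil\frac kn\Bigl(1+\frac{\sigma^2}{m\epsilon^2}\Bigr)\Bigr\rceil\Bigr\}.
\]
With probability at least $2/3$, a $K$-sparse $\theta$ with $\Gamma_k(\theta)\le\epsilon$ can be found from at most $(J+1)^2$ batches, in time
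\[
(2JDr)^{O(1)}\cdot\widetilde O\Bigl(m(n+k)+\frac nB\MM(B,m,B)\Bigr).
\]
In particular:
\begin{enumerate}
\item[(a)] If $m\ge\sigma^2/\epsilon^2$, the time is $(2JDr)^{O(1)}\,\widetilde O(m(n+k))$, without fast matrix multiplication.
\item[(b)] If $k=sn$ with $1\le s\le n$, $\rho^{-2}\le sn^{o(1)}$ and $JDr\le n^{o(1)}$, a suitable $m$ gives time $(k^{3/2}+nk^{0.686})\,n^{o(1)}$. This is $n^{2-\Omega(1)}$ for $s\le n^{1/3-\Omega(1)}$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:logistic}
Fix constants $\Lambda>0$ and $\mu,\epsilon_0\in(0,1/2]$. Let $(x,y)\in[-1,1]^n\times\{\pm1\}^n$ have any distribution with $\E xx^\top\preceq\Lambda I$, and let
\[
f(W)=\E\sum_{j=1}^n\ln\bigl(1+e^{-y_j(Wx)_j}\bigr)+\tfrac\mu2\|W\|_F^2 .
\]
For an integer $1\le s\le n$, one can find with probability $2/3$ an $O(sn)$-sparse $W$ such that $f(W)\le f(W^*)+\epsilon_0n$ for every $sn$-sparse $W^*$. For constant $s$, this takes $O(\log n)$ examples and time $O(n^{1.6})$. For $s\le n^{1/3-\Omega(1)}$, it takes time $n^{2-\Omega(1)}$.
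\end{cor}

\subsection{The Algorithm}

Let $g$ be the gradient on a batch of $m$ examples, including the term $\mu\theta$, where
\begin{equation}\label{eq:batch}
m\ge32(J+1)\,\tau^{-2}\ln\bigl(40N(J+1)^2\bigr).
\end{equation}
By~\eqref{eq:factor}, the part of $(g-\mu\theta)/R$ in each layer has the form
\[
G=UV^\top/M,\qquad U,V\in[-1,1]^{n\times M},\qquad M=mr,
\]
after padding with zero rows. We store $U$ and $V$, and never form $G$.

A \emph{search with quota $q$} returns a set of entries of $G$ with their values, all of magnitude at least $\tau$. Either the set has at least $q$ elements, or it contains every entry of magnitude at least $\rho$.

\parhead{Algorithm 1.} Start from $\theta=\theta_0$ and $S=\supp(\theta_0)$, and repeat the following round.
\begin{enumerate}
\item Draw a fresh batch, backpropagate through the sparse network, and compute $g_S$.
\item \emph{Compressed step.} If $\|g_S\|>\epsilon/4$, let $A$ consist of the $\min\{k,|S|\}$ entries of $S$ where $|g|$ is largest. Set $\theta\leftarrow\theta-g_A/\beta$ and end the round.
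\item Otherwise, search every layer with quota $|S|+k$. Let $H$ be the set of returned entries outside $S$. Let $A$ consist of the $\min\{k,|H|\}$ entries of $H$ where $|g|$ is largest.
\item If $|H|<k$ and $\|g_A\|\le\epsilon/4$, return $\theta$.
\item \emph{Growth step.} Otherwise, set $\theta\leftarrow\theta-g_A/\beta$ and $S\leftarrow S\cup A$.
\end{enumerate}

\parhead{Discussion.}
The growth step does the job of a decompressed phase of AC/DC. It may activate weights with relative gradient $\tau$ while weights with relative gradient $\rho$ are available. This explains the factor $(\rho/\tau)^2=\rho^{-h}$ in the budget. The gap between $\rho$ and $\tau$ is also what makes a fast search possible.

Theorem~\ref{thm:main} does not rely on high-precision arithmetic. One may first round the entries of $U$ and $V$ to $\pm1$, independently and without bias. The analysis is unchanged, and the search then multiplies integer matrices with $O(\log(nP))$-bit entries.

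\section{Lower Bounds}

A \emph{gated layer} applies $W$ at $r$ positions, multiplies by gates that are part of the example, and sums the result. An example consists of $a_\nu\in\{\pm1\}^{n_1}$ and $b_\nu\in\{0,1\}^{n_2}$ for $\nu\le r$, where $n_1,n_2\le n$. The loss is
\[
f(W)=\tfrac12\,\E\Bigl(\sum_{\nu=1}^r b_\nu^\top Wa_\nu-1\Bigr)^2,\qquad f(0)=\tfrac12 .
\]
We use SETH for randomized algorithms, in the word-RAM model. Drawing an example costs $n$ steps.

\begin{thm}\label{thm:seth}
Assume SETH. For every $\eta\in(0,1)$ and integer $t\ge1$, there is a constant $r$ such that no randomized $O(n^{2-\eta})$-time algorithm solves the following problem with probability $2/3$. The algorithm receives examples for a gated layer with $r$ positions, and is promised that
\begin{itemize}
\item some $1$-sparse point has zero loss, and
\item all principal submatrices of $\nabla^2f$ of order at most $t+1$ have eigenvalues in $[0.99,1.01]$.
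\end{itemize}
It must find a $t$-sparse $\theta$ with $f(\theta)\le0.49$ or $\|\nabla f(\theta)\|_\infty\le1/2$.

Moreover, for every $\eta\in(0,1)$ and all sufficiently small $h>0$, no algorithm achieves the guarantee of Theorem~\ref{thm:main} with $2-\eta$ in place of $\gamma(h)$.
\end{thm}

The promise is the structural hypothesis of~\cite[Theorem~2]{acdc}, with $k^*=1$ and condition number below $1.03$. On the instances that we construct, one dense gradient on $O(\log n)$ examples finds the solution, so the exponent $2$ is tight.

In the \emph{light bulb problem}, one receives samples $(x,y)\in\{\pm1\}^n\times\{\pm1\}^n$. All coordinates are uniform and independent, except for one unknown random pair with $\E x_iy_j=c$. The task is to find that pair. The best published exponent we know that holds for all constants $c>0$ is $2\omega/3$, where $\omega$ is the exponent of matrix multiplication~\cite{kkk,alman}.

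\begin{prop}\label{prop:bulb}
Fix $c\in(0,1)$, and let $n$ be even, $k=n/2$ and $\epsilon=c\sqrt k/4$. Suppose that an algorithm running in time $T\ge n$ finds, with probability $2/3$, a point with $\Gamma_k\le\epsilon$ for every logistic layer with uniform $\pm1$ inputs. Then the light bulb problem can be solved in time $O(T\log n)$ with probability at least $1/5$.
\end{prop}

\section{Conclusion, Limitations, and Future Work}

With bounded signals, bounded $P$ and slack in the sparsity budget, a whole run of sparse training can cost polynomially less than one dense step. Under SETH, the saving in the exponent must vanish with the slack.

These are asymptotic results, and we report no experiments. The constants needed for the exponent $1.6$ are far too large for practice. The regime of bounded $P$ fits layers with many outputs, where each example carries information about each neuron. If $\rho^{-2}$ is as large as $n$, which can happen with a scalar output, our bounds give no saving. For deep networks, smoothness and boundedness remain assumptions. Theorem~\ref{thm:seth} uses weight sharing and a constant budget; we have not proved it for a fully connected layer or for budgets of order $n$. The optimal exponent for a given slack also remains open.

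\appendix

\section{Convergence and Running Time Proofs}

\subsection{Overview}

We first show that Algorithm~1 converges with any correct search. We then implement the search in two ways. The first raises the entries of $G$ to a high power, so that one large entry can be detected in the sum over a whole block. The second is a linear sketch. Every randomized procedure is stopped at its stated time bound, so the bounds also hold when it fails.

\subsection{Convergence with Any Correct Search}

Call a round \emph{good} if its searches are correct and
\begin{equation}\label{eq:noise}
\|g-\nabla f(\theta)\|_\infty\le\frac{R\tau}{4\sqrt{J+1}} .
\end{equation}

\begin{lem}\label{lem:outer}
As long as all rounds are good, the iterates satisfy $|S|\le K$ and $f(\theta)\le\Delta$. If all rounds are good, Algorithm~1 stops within $(J+1)^2$ rounds, and its output satisfies $\Gamma_k(\theta)\le\epsilon$. Given that the earlier rounds were good, a round violates~\eqref{eq:noise} with probability at most $1/(20(J+1)^2)$.
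\end{lem}

\begin{proof}
Suppose that $|S|\le K$ and $f(\theta)\le\Delta$ at the start of a round. Each entry of a single-example gradient of $\ell$ lies in $[-R,R]$. By Hoeffding's inequality, \eqref{eq:noise} fails with probability at most $2N\exp(-m\tau^2/(32(J+1)))$. With~\eqref{eq:batch}, this gives the last claim.

Now suppose that the round is good, and recall that $\sqrt kR\rho=\epsilon/4$. In a compressed step,
\[
\|g_A\|\ge\sqrt{k/K}\,\|g_S\|\ge\frac{\sqrt kR\rho}{\sqrt{J+1}} .
\]
In a growth step, either $\|g_A\|>\epsilon/4$, or $A$ has $k$ entries of magnitude at least $R\tau$. Here we use that $\theta$ vanishes outside $S$. In both cases $\|g_A\|\ge\sqrt kR\tau$.

For either kind of step, \eqref{eq:noise} therefore gives $\|(g-\nabla f(\theta))_A\|\le\|g_A\|/4$. Since $|A|\le k$, smoothness gives
\[
f(\theta-g_A/\beta)\le f(\theta)-\frac{\langle\nabla f(\theta),g_A\rangle}{\beta}+\frac{\|g_A\|^2}{2\beta}\le f(\theta)-\frac{\|g_A\|^2}{4\beta}.
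\]
A growth step thus decreases $f$ by at least $\epsilon^2\rho^h/(64\beta)$, and a compressed step by at least $\epsilon^2/(64\beta(J+1))$. As $f\ge0$, there are at most $J$ growth steps and at most $J(J+1)$ compressed steps. This maintains both invariants. Counting the final round, there are at most $(J+1)^2$ rounds.

In the final round $|H|<k$, so no search reached its quota. Hence $A=H$ contains every entry outside $S$ where $|g|\ge R\rho$. For $|E|\le k$ we obtain
\[
\|\nabla f(\theta)_{S\cup E}\|\le\|g_S\|+\|g_A\|+\sqrt kR\rho+\sqrt{K+k}\,\frac{R\tau}{4\sqrt{J+1}}
\le\frac{3\epsilon}4+\frac{\sqrt2\,\epsilon}{16}<\epsilon .\qedhere
\]
\end{proof}

\subsection{Searching a Factored Gradient}

Fix $h>0$. Write $\lambda=1-\chi$ and $\gamma=\gamma(h)$, so that $\tau=\rho^{1/\lambda^2}$. In this subsection, $C$ and all implied constants depend only on $h$.

\begin{lem}\label{lem:screen}
Let $G=UV^\top/M$ with $U,V\in[-1,1]^{n\times M}$ stored in memory, and let $0<\rho\le1/2$. One can partition $G$ into blocks of side $O(n^{1/3})$ and mark some of them, in time $n^{\gamma+o(1)}\rho^{-C}\log(2/\zeta)$. With probability at least $1-\zeta$, both of the following hold:
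\begin{itemize}
\item every block with an entry of magnitude at least $\rho$ is marked;
\item every marked block has an entry of magnitude at least $\rho^{1/\lambda}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $b=1$ if the first term attains the minimum defining $\gamma$, and $b=0.3$ otherwise. Split the rows, and also the columns, into $B=\lceil n^{2/(2+b\chi)}\rceil$ groups of size at most $u=\lceil n/B\rceil$. Then $u=O(B^{b\chi/2})$ and $u=O(n^{1/3})$.

Put $Q=\lceil(400u/\rho^2)^{1/\chi}\rceil$, and let $p$ be the least integer with $\rho^{2p/\lambda}\le1/Q$. By minimality,
\begin{equation}\label{eq:signal}
\rho^{2p}\ge\rho^2Q^{-\lambda}\ge400u/Q .
\end{equation}

\emph{One trial.} Draw independent uniform tuples $I_1,\dots,I_Q,I'_1,\dots,I'_Q\in[M]^p$, and independent uniform signs $\xi_i,\xi'_j$. For a tuple $I$, write $U_i(I)=\prod_{l\in I}U_{il}$, with multiplicity, and define $V_j(I)$ in the same way. Let
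\[
X_{ij}=\frac1Q\sum_{x=1}^QU_i(I_x)V_j(I_x),
\]
and let $X'_{ij}$ be the same average over the primed tuples. These two variables are independent. Each has mean $G_{ij}^p$ and variance at most $1/Q$. For a block $\mathcal I\times\mathcal J$, put
\[
Z=\sum_{i\in\mathcal I,\,j\in\mathcal J}\xi_i\xi'_jX_{ij}X'_{ij}.
\]
The block \emph{fires} if $|Z|\ge\rho^{2p}/4$.

Suppose that all entries of the block have magnitude below $\rho^{1/\lambda}$. Then $\E X_{ij}^2\le2/Q$. The products $\xi_i\xi'_j$ are orthonormal, so $\E Z^2\le4u^2/Q^2$. By~\eqref{eq:signal} and Markov's inequality, the block fires with probability at most $4\cdot10^{-4}$.

Suppose instead that $|G_{ij}|\ge\rho$ for some entry of the block. By Chebyshev's inequality and~\eqref{eq:signal},
\[
\Pr\bigl(|X_{ij}|<\rho^p/2\bigr)\le\frac4{Q\rho^{2p}}\le\frac1{100}.
\]
So $|X_{ij}X'_{ij}|\ge\rho^{2p}/4$ with probability at least $0.98$. Fix all randomness except $\xi_i$ and $\xi'_j$. The average of $\xi_i\xi'_jZ$ over their four values equals $X_{ij}X'_{ij}$. Hence $|Z|\ge|X_{ij}X'_{ij}|$ for at least one of the four, and the block fires with probability at least $0.24$.

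Run $O(\log(n/\zeta))$ independent trials, and mark the blocks that fire in at least one eighth of them. Hoeffding's inequality and a union bound give both properties.

\emph{Time of a trial.} We have $u\le Q=O(B^{b/2}\rho^{-2/\chi})$ and $p=O(\log Q)$. Tabulating $U_i$ and $V_j$ on all sampled tuples costs $O(nQp)=O(BQ^2p)$. For each row group, form the $Q\times Q$ matrix
\[
\Phi_{\mathcal I}(x,y)=\sum_{i\in\mathcal I}\xi_iU_i(I_x)U_i(I'_y).
\]
Form $\Psi_{\mathcal J}$ from $V$ and $\xi'$ in the same way. Each is a product of a $Q\times u$ and a $u\times Q$ matrix, so together they cost $O(BQ^w)=O(B^{1+bw/2}\rho^{-C})$.

Since $Z=\langle\Phi_{\mathcal I},\Psi_{\mathcal J}\rangle/Q^2$, all the values $Z$ come from one product of a $B\times Q^2$ and a $Q^2\times B$ matrix. This costs $O(\rho^{-C}\MM(B,\lceil B^b\rceil,B))$.

For $b=1$, the total is $B^{w+o(1)}\rho^{-C}$, because $1+w/2\le w$. For $b=0.3$, it is $B^{2+o(1)}\rho^{-C}$, because $\MM(B,\lceil B^{0.3}\rceil,B)=B^{2+o(1)}$~\cite{legall}. In both cases this equals $n^{\gamma+o(1)}\rho^{-C}$.
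\end{proof}

Evaluating $n$ marked blocks entry by entry could cost $n^{5/3}$. A second application of Lemma~\ref{lem:screen} avoids this.

\begin{lem}\label{lem:search}
For arbitrary $U,V\in[-1,1]^{n\times M}$, a search with quota $q$ can be performed with failure probability $\zeta$ in time $n^{\gamma+o(1)}(1+q/n)M\rho^{-C}\log(2/\zeta)$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:screen} with threshold $\rho$, and process the marked blocks one at a time. In each, apply the lemma again with threshold $\rho^{1/\lambda}$. Evaluate the marked sub-blocks exactly, one at a time, and collect the entries of magnitude at least $\tau$. Stop once $q$ entries have been collected.

Give each application failure probability $\zeta/(n^2+1)$, and suppose that none fails. If the procedure does not stop early, it collects every entry of magnitude at least $\rho$.

Every marked sub-block contains an entry of magnitude at least $\rho^{1/\lambda^2}=\tau$. Every marked block contains an entry of magnitude at least $\rho^{1/\lambda}$, and hence a marked sub-block. So at most $q$ blocks and $q$ sub-blocks are processed. Their sides are $O(n^{1/3})$ and $O(n^{1/9})$. The time is therefore
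\[
\bigl(n^{\gamma}+qn^{\gamma/3}\bigr)n^{o(1)}\rho^{-C}\log(2/\zeta)+O(qn^{2/9}M).
\]
Since $\gamma\ge3/2$, we have $1+\gamma/3\le\gamma$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the least $m$ satisfying~\eqref{eq:batch}, and the search of Lemma~\ref{lem:search} with $\zeta=1/(20D(J+1)^2)$. By Lemma~\ref{lem:outer} and a union bound, all rounds are good with probability at least $0.9$, and then the output is as claimed.

We have $J\le P^{O(1)}$, $M\le P^{O(1)}\log n$ and $q\le K+k\le P^{O(1)}n$. Apart from its searches, a round takes time $\widetilde O(M(Dn+K)+Dq)$. Summing over at most $(J+1)^2$ rounds gives both bounds.
\end{proof}

\subsection{Globally Smooth Losses}

The next sketch is a block form of Pagh's~\cite{pagh}. The blocks allow the use of fast matrix multiplication. We pad $n$ to a power of two, and put $L=2\log_2n+1$.

\begin{lem}\label{lem:sketch}
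Let $G=UV^\top/M$ with $\|G\|_F^2\le F$. Let $B\le n$ be a power of two with either $B=n$ or $nB\ge200LF/\rho^2$. In time $\widetilde O(Mn+(n/B)\MM(B,M,B))$ one can list, with probability $1-\zeta$, a set that contains all entries of magnitude at least $\rho$ and none of magnitude below $\rho/2$.
\end{lem}

\begin{proof}
If $B=n$, multiply out. Otherwise let $p=n/B$. Choose independent uniform bijections $i\mapsto(x_i,c_i)$ and $j\mapsto(y_j,c'_j)$ from $[n]$ to $[B]\times\mathbb Z_p$, and independent signs $\xi_i,\xi'_j$. Place $(i,j)$ in the bucket $(x_i,y_j,c_i+c'_j)$. For each of the $nB$ buckets, let $Z$ be the sum of $\xi_i\xi'_jG_{ij}$ over its entries.

The last coordinate of a bucket corresponds to a cyclic convolution. After fast Fourier transforms over $\mathbb Z_p$, all the sums are given by $p$ products of a $B\times M$ and an $M\times B$ matrix. This takes the stated time.

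Distinct entries in the same row or column never share a bucket. Any other two share one with probability $(p-1)/(n-1)^2\le2/(nB)$. Hence the bucket of $(i,j)$ satisfies
\[
\E(\xi_i\xi'_jZ-G_{ij})^2\le\frac{2F}{nB}\le\frac{\rho^2}{100L}.
\]
So the error exceeds $\rho/4$ with probability at most $0.16/L$.

For each bit of the row index, recompute the sums with $\xi_i$ negated on the rows where that bit is one. Do the same for the columns. Suppose that $|G_{ij}|\ge\rho$. With probability at least $0.84$, all $L$ sums for its bucket have error at most $\rho/4$. Comparing their signs then gives the bits of $i$ and $j$. We decode one candidate from each bucket in this way.

Repeat $O(\log(n/\zeta))$ times. With probability $1-\zeta$, every entry of magnitude at least $\rho$ is a candidate, and for every $(i,j)$ the median of $\xi_i\xi'_jZ$ is within $\rho/4$ of $G_{ij}$. Keep the candidates whose median has magnitude at least $3\rho/4$. This takes time $\widetilde O(nB)$, which is within the bound.
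\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Run Algorithm~1 with $\tau=\rho$. Smoothness in all directions and $f\ge0$ give $\|\nabla f(\theta)\|^2\le2\beta\Delta$ at the iterates. Letting $\|v\|\to\infty$ in Assumption~1 shows that $\mu\le\beta$, so $\|\mu\theta\|^2\le2\beta\Delta$ as well. Thus
\begin{equation}\label{eq:frob}
\|\nabla f(\theta)-\mu\theta\|^2\le8\beta\Delta .
\end{equation}
By Markov's inequality, $\|g-\nabla f(\theta)\|^2\le10(J+1)^2\sigma^2/m$ in all of the at most $(J+1)^2$ rounds, except with probability $0.1$. We may then take
\[
F=\frac{16\beta\Delta+20(J+1)^2\sigma^2/m}{R^2},\qquad
\frac F{\rho^2}=O\Bigl(J^2k\Bigl(1+\frac{\sigma^2}{m\epsilon^2}\Bigr)\Bigr).
\]
So Lemma~\ref{lem:sketch} applies with a value of $B$ within a factor $O(J^2L)$ of the one in the theorem.

By~\eqref{eq:noise}, each listed entry has magnitude at least $R\rho/4$ in $\nabla f(\theta)-\mu\theta$. By~\eqref{eq:frob}, there are at most $32kJ$ such entries. Evaluate them exactly, in time $O(kJM)$, and keep those with $|G_{ij}|\ge\rho$. This is a correct search. With $\zeta$ as before, Lemma~\ref{lem:outer} gives the main bound, with success probability at least $0.8$.

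For (a), use $\MM(B,m,B)=O(mB^2)$ and $nB=O(n+k)$.

For (b), Assumption~2 lets us take $\sigma^2=NR^2$. Then $\sigma^2/\epsilon^2=N/(16k\rho^2)\le n^{1+o(1)}$. Since $s\le\sqrt k$, some $m$ between $\sqrt k$ and $\sqrt k\,n^{o(1)}$ satisfies~\eqref{eq:batch}, and then $B\le\sqrt k\,n^{o(1)}$. Finally,
\[
\frac nB\MM(B,m,B)=O\bigl(n(m+B)B^{w-2}\bigr)\le n^{1+o(1)}k^{(w-1)/2},
\]
and we take $w=2.372$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
The first claim in (a) follows from $\|T_k(\nabla f(\theta))\|\le\Gamma_k(\theta)$.

For the second claim, CPL implies $\|\nabla f\|^2\ge\frac\alpha2(f-f^*)$ everywhere. This gives $f(\theta)-f^*\ge\frac\alpha8\|\theta-\theta^*\|^2$ for some minimizer $\theta^*$~\cite{kns,acdc}, which by uniqueness is the sparse one. Since $T_k(\theta)$ is a nearest $k$-sparse point to $\theta$, we have $\|T_k(\theta)-\theta^*\|\le2\|\theta-\theta^*\|$. Smoothness at $\theta^*$ then gives
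\[
f(T_k(\theta))-f^*\le2\beta\|\theta-\theta^*\|^2\le32\beta\epsilon^2/\alpha^2 .
\]

For (b), we have $f(\theta^*)\ge f(\theta)-\epsilon\|\theta^*-\theta\|+\frac\alpha2\|\theta^*-\theta\|^2\ge f(\theta)-\epsilon^2/(2\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logistic}]
The loss is $\mu$-strongly convex, and smooth in all directions with $\beta=\Lambda/4+\mu$. Start at zero, and take $D=r=R=1$, $\Delta=n\ln2$, $k=sn$ and $\epsilon^2=2\mu\epsilon_0n$. Then $\beta\Delta/\epsilon^2=O(1)$ and $\rho^{-2}=8s/(\mu\epsilon_0)$. Apply Theorem~\ref{thm:main} with a large constant $h$ for the first time bound, and Theorem~\ref{thm:sketch}(b) for the second. Corollary~\ref{cor:opt}(b) gives the bound on the loss.
\end{proof}

\section{Lower Bound Proofs}

\subsection{Hardness on Well-Conditioned Instances}

We use two published results.

\parhead{Orthogonal vectors~\cite{williams,ipz}.} Assume SETH. For every $\eta'>0$ there is a constant $c_0$ with the following property. No randomized $O(n_0^{2-\eta'})$-time algorithm decides whether two lists of $n_0$ vectors in $\{0,1\}^d$, $d=\lceil c_0\log n_0\rceil$, contain an orthogonal pair with one vector from each list.

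\parhead{Algebraic geometry codes~\cite{shum}, in the form used in~\cite{rubinstein}.} For every sufficiently large prime $p$ and message length $d'$, there are linear codes $\mathcal C,\mathcal C'\subseteq\mathbb F_{p^2}^{L}$ with $L\le10d'$ and the following properties. The code $\mathcal C$ encodes messages of length $d'$ systematically. The coordinatewise product of any two words of $\mathcal C$ lies in $\mathcal C'$. The code $\mathcal C'$ has relative distance at least $0.1$. Encoding and membership testing take time polynomial in $d'$.

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
Take $c_0$ for $\eta'=\eta/3$, and consider an instance of orthogonal vectors.

\emph{Isolation.} Keep each vector of the first list with probability $2^{-x}$, and each vector of the second with probability $2^{-y}$. Here $x,y$ are uniform in $\{1,\dots,\lceil\log_2n_0\rceil+1\}$. If a set of size $u\ge1$ is sampled at a rate in $(1/(4u),1/(2u)]$, exactly one element survives with probability at least $1/8$. Apply this to the vectors of the first list that have an orthogonal partner, and then to the partners of the survivor. If there was an orthogonal pair, exactly one remains with probability $\Omega(1/\log^2n_0)$. We analyze this case.

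\emph{Encoding.} Let $T$ be a large constant, and let $p$ be a prime in $(T,2T]$. Split each vector $u$ into $T$ blocks of length $d'=\lceil d/T\rceil$, padding with zeros. Let $\hat u^1,\dots,\hat u^T\in\mathcal C$ encode the blocks. For $u$ in the first list and $v$ in the second, put
\[
z_{uv}=\sum_{l=1}^T\hat u^l\circ\hat v^l\in\mathcal C' .
\]
At a systematic position, $z_{uv}$ counts common ones of $u$ and $v$, and this count is at most $T<p$. Let $\mathcal Z$ be the set of words of $\mathcal C'$ that vanish at all systematic positions. Then $z_{uv}\in\mathcal Z$ if and only if $u\perp v$. We choose $T$ so large that $p^{2L}\le n_0^{\eta/4}$ for all large $n_0$. The set $\mathcal Z$ can then be enumerated directly.

The inputs of the layer are the pairs $i=(u,z)$ with $z\in\mathcal Z$, and its outputs are the vectors $j=v$. Both sides have size at most $n=\lceil n_0^{1+\eta/4}\rceil$. Call the weight $(j,i)$ a \emph{witness} if $z=z_{uv}$. Witnesses correspond bijectively to orthogonal pairs, so there is exactly one.

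\emph{Examples.} Choose a constant $\Lambda$ with $0.9^\Lambda\le0.01/t$. To generate an example, draw independent uniform code positions $x_1,\dots,x_\Lambda\in[L]$ and independent signs $\xi_i,\xi'_j$. The positions of the layer are the pairs
\[
\nu=(Y,\varsigma)\in\mathbb F_{p^2}^{T\times\Lambda}\times\{\pm1\}.
\]
Their number $r$ is a constant. For $j=v$, set $b_\nu(j)=1$ if $\varsigma=\xi'_j$ and $Y_{lq}=\hat v^l(x_q)$ for all $l,q$. Otherwise set $b_\nu(j)=0$. For $i=(u,z)$, set
\[
a_\nu(i)=\begin{cases}1&\text{if }\sum_l\hat u^l(x_q)Y_{lq}=z(x_q)\text{ for all }q\le\Lambda,\\ \xi_i\varsigma&\text{otherwise.}\end{cases}
\]
An example is generated in time $\widetilde O(n)$.

Let $A=\sum_\nu b_\nu a_\nu^\top$, so that $f(\theta)=\frac12\E(\langle A,\theta\rangle-1)^2$. Say that $(j,i)$ \emph{passes} if $z$ and $z_{uv}$ agree at $x_1,\dots,x_\Lambda$. Each output has exactly one open gate. Hence $A_{ji}=1$ if $(j,i)$ passes, and $A_{ji}=\xi_i\xi'_j$ otherwise. The witness always passes. Every other weight passes with probability at most $0.9^\Lambda$.

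\emph{The promise.} Let $\theta^*$ be the unit vector at the witness. Then $\langle A,\theta^*\rangle=1$ always, so
\[
f(\theta)=\tfrac12(\theta-\theta^*)^\top\mathcal H(\theta-\theta^*),\qquad \mathcal H_{ee'}=\E A_eA_{e'} .
\]
The diagonal entries of $\mathcal H$ equal $1$. The constant $1$ and the products $\xi_i\xi'_j$ are orthonormal, and independent of the code positions. So for $e\ne e'$,
\[
0\le\mathcal H_{ee'}=\Pr(e\text{ and }e'\text{ both pass})\le0.01/t .
\]
Gershgorin's theorem gives the promised eigenvalues.

\emph{Decoding.} Suppose that a $t$-sparse $\theta$ vanishes at the witness. Then $\theta-\theta^*$ is $(t+1)$-sparse and has an entry of magnitude at least $1$. Thus $f(\theta)\ge0.495$. At the largest entry of $\theta-\theta^*$, diagonal dominance gives $\|\nabla f(\theta)\|_\infty\ge0.99$. So the support of every valid answer contains the witness.

Run the supposed algorithm up to its time bound, and test the at most $t$ pairs in the support of its answer for orthogonality. Repeat the whole reduction $O(\log^2n_0)$ times. It never reports a false pair, and if an orthogonal pair exists, it finds one with probability at least $2/3$. Its time is $\widetilde O(n^{2-\eta})=\widetilde O(n_0^{2-\eta/2})$, which contradicts the choice of $c_0$.

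\emph{The last assertion.} Use this construction with $t=257$ and with $\eta/2$ in place of $\eta$. Take $\theta_0=0$, $k=\beta=1$ and $\Delta=\epsilon=1/2$. Assumption~1 holds because $\mathcal H$ has unit diagonal. At every $257$-sparse point with $f(\theta)\le1/2$, the residual has magnitude at most
\[
\|\theta-\theta^*\|_1\le\sqrt{258/0.99}<17 .
\]
So Assumption~2 holds at these points with $R=17r$, and $\rho$ and $P$ are constants. If $h$ is so small that $\rho^{-h}\le2$, then $K\le257$. A $K$-sparse point with $\Gamma_1\le1/2$ is therefore a valid answer, and cannot be found in time $n^{2-\eta+o(1)}$.
\end{proof}

\subsection{Reduction from the Light Bulb Problem}

\begin{proof}[Proof of Proposition~\ref{prop:bulb}]
Choose $k-1$ outputs uniformly at random, and assign to each an independent uniform input. In every sample, replace each chosen output by a fresh $c$-correlated copy of its assigned input.

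With probability more than $1/2$, the output of the hidden pair is not replaced. Condition on this event. There are then $k$ correlated pairs, and the law of the data depends only on the set of these pairs. Given that set, the hidden pair is uniformly distributed in it.

Run the training algorithm on these data. If $(x_i,y_j)$ is a correlated pair and $W_{ji}=0$, then $(Wx)_j$ is independent of $x_i$, and
\[
\frac{\partial f}{\partial W_{ji}}=\tfrac12\,\E\Bigl[\bigl(\tanh((Wx)_j/2)-y_j\bigr)x_i\Bigr]=-\frac c2 .
\]
So if $\Gamma_k(W)\le c\sqrt k/4$, the support of $W$ misses at most $k/4$ of the correlated pairs. Overall, it contains the hidden pair with probability at least $\frac12\cdot\frac23\cdot\frac34=\frac14$.

The support has at most $T$ entries. Testing them on $O(c^{-2}\log n)$ fresh samples of the original problem identifies the hidden pair, with additional failure probability at most $1/20$.
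\end{proof}

\end{document}
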